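# MINIMAX ESTIMATION OF SHARP CHANGE POINTS WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

We estimate the position of a sharp change of order $\alpha$ in an equispaced regression with independent, identically distributed errors. We consider a class of cusps and a class of kinks, each with known parameters and a Hölder-type bound away from the change point. A single estimator attains the Gaussian rate, which is $n^{-1/(1+2\alpha)}$ for cusps, under every error law. No moment is needed, which answers a question of Raimondo (1998). When $\alpha>0$ and the Hölder constant is not too small relative to the size of the change, we prove three further results. The Gaussian rate is minimax if and only if the errors have finite Fisher information. Under a growth condition on the Hellinger distance between translates of the error law, this distance determines the exact minimax rate; for cusps and uniform errors it is $n^{-1/(1+\alpha)}$. On the class of cusps, one estimator attains the exact rate for all log-concave laws and all laws of finite Fisher information.

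*Key words and phrases.* Change point, cusp, kink, heavy tails, Hellinger distance, minimax estimation.

## 1. Introduction

Locating the point where a regression curve loses its smoothness is a classical problem; see Korostelev (1987), Müller (1992) and Wang (1995). Suppose that the curve has regularity $\alpha$ at one point $\theta$ and regularity $s>\alpha$ elsewhere. Raimondo (1998, Theorem 2.7) gave the rate $n^{-1/(1+2\alpha)}$ for centered errors having a moment of order $r>1/(s-\alpha)$, and stated a matching lower bound for Gaussian errors. In his Remark 2.9 he asked whether $r$ must grow as $s$ approaches $\alpha$. He also asked for the exact rate when only $R$ moments exist and $s-\alpha\le 1/R$, a case in which his method gives the exponent $1/(1+2\alpha+2/R)$.

Goldenshluger, Tsybakov and Zeevi (2006) showed that the stated lower bound fails for kinks, that is, for jumps in a derivative. In Gaussian white noise they obtained the optimal rate $n^{-(1+s-\alpha)/(1+2s)}$. Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) developed this Gaussian theory further, and Cheng and Raimondo (2008) carried the method over to regression.

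Our aim is to find how the rate depends on the error law. We work with uniform classes of cusps and of kinks, defined in Section 2. We first show that on both classes the Gaussian rate is attainable under every error law, by an estimator that does not know the law. Heavy tails therefore never slow the rate. For $\alpha>0$, the rate can be improved whenever the Fisher information is infinite. More precisely, let $H(t)$ be the Hellinger distance between the error law and its translate by $t$. Under a growth condition on $H$, and a condition on the constants of the class, the minimax rate for cusps of order $\alpha>0$ solves

$$n\,r_n\,H^2(r_n^{\alpha})=1 .$$

A similar formula holds for kinks, and for Gaussian errors it returns the rate of Goldenshluger, Tsybakov and Zeevi. For cusps we also attain the exact rate when the law is unknown, under a further condition which all log-concave laws satisfy. The upper and lower bounds match without logarithmic factors.

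Robust estimation of a jump in a parametric model is studied by Mukherjee, Banerjee and Ritov (2022). Irregular errors are known to speed up estimation of the curve itself; see Hall and Van Keilegom (2009), Jirak, Meister and Reiss (2014) and Baraud, Birgé and Sart (2017). Adaptation to the Hellinger rate is studied for a location parameter by Compton and Valiant (2025) and Wang and Gao (2026), and for linear regression by Compton and Schramm (2026).

Several of our tools are borrowed. The test function is Raimondo's two-sided difference, and following a singularity across scales goes back to Mallat and Hwang (1992). Estimation by pairwise tests is due to Le Cam (1973) and Birgé (2006), and we use the test statistic of Baraud and Birgé (2018). Hellinger distances restricted to intervals appear in Compton and Valiant (2025); see also Compton and Li (2026).

*Summary.* Section 2 states the results. Section 3 reduces the problem to local polynomial fitting. Section 4 constructs the estimators and gives the lower bound. Section 5 contains examples, and the proofs are in the Appendix.

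## 2. The sharp change point problem for a general error law

We observe

$$Y_i=f(i/n)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\xi_i$ are independent with a common law $P$. Fix $0\le\alpha<s$, $0<\bar h<a<1/2$ and $K,L>0$, and put

$$N=\lfloor\alpha\rfloor,\qquad m=\lceil s\rceil-1,\qquad \delta=s-\alpha .$$

Estimators may depend on these parameters.

**DEFINITION 2.1 (Cusps).** Let $s\le N+1$, so that $m=N$. A function $f:[0,1]\to[-L,L]$ belongs to $\mathcal F$ if it is $N$ times differentiable off a point $\theta=\theta(f)\in[a,1-a]$ and

$$|f^{(N)}(\theta+h)-f^{(N)}(\theta-h)|\ge Kh^{\alpha-N},\qquad 0<h\le\bar h, \tag{2}$$

$$|f^{(N)}(x)-f^{(N)}(y)|\le L\,|x-y|^{s-N}\operatorname{dist}(\theta,[x,y])^{-\delta},\qquad \theta\notin[x,y]. \tag{3}$$

**DEFINITION 2.2 (Kinks).** Let $\alpha=N\ge1$ be an integer and let $s>N$ be arbitrary. A function $f:[0,1]\to[-L,L]$ of class $C^{N-1}$ belongs to $\mathcal K$ if, for some $\theta=\theta(f)\in[a,1-a]$, the following hold.

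(i) The restrictions of $f$ to $[0,\theta]$ and $[\theta,1]$ are of class $C^m$, and each satisfies $|f^{(m)}(x)-f^{(m)}(y)|\le L|x-y|^{s-m}$.

(ii) $|f^{(N)}(\theta+)-f^{(N)}(\theta-)|\ge K$.

These are uniform versions of Raimondo's classes. For integer $\alpha\ge1$ his class corresponds to $\mathcal K$ with $s\le N+1$. For noninteger $\alpha$ his definition asks only for differentiability off $\theta$, while his proof uses (3) without its last factor. Some quantitative condition is necessary, since a second cusp can be smoothed out between design points. The last factor in (3) is at least one, so it weakens the condition, and it admits functions such as $(x-\theta)_+^\alpha$.

**DEFINITION 2.3.** Fix a class and a law $P$. An estimator $\hat\theta_n$ *attains* the rate $r_n$ if

$$\lim_{z\to\infty}\limsup_{n\to\infty}\sup_f\mathbb P_f(|\hat\theta_n-\theta|\ge zr_n)=0 .$$

The sequence $r_n$ is a *lower rate* if, for some $c>0$,

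$$\liminf_{n\to\infty}\inf_{\hat\theta_n}\sup_f\mathbb P_f(|\hat\theta_n-\theta|\ge cr_n)>0,$$

where the estimators may depend on $P$. A lower rate that is attained is a *minimax rate*.

To treat both classes together, put

$$p=\alpha\ \text{ for }\mathcal F,\qquad p=s\ \text{ for }\mathcal K,\qquad v_n=n^{-(1+p-\alpha)/(1+2p)} .$$

Let $Q(t)=\sup_yP((y,y+t])$ be the concentration function of $P$. It is positive for every $P$ and every $t>0$.

**THEOREM 2.4 (No moment condition).** *On each of $\mathcal F$ and $\mathcal K$ there is an estimator, not depending on $P$, which attains the rate $v_n$ for every law $P$. It does so uniformly over any set of laws on which $Q(1)$ is bounded away from zero.*

Write $P_t$ for the law of $\xi_1+t$, and put

$$d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2,\qquad H(t)=d_H(P,P_t).$$

The function $H$ is even and subadditive. Since $d_H$ dominates the total variation distance and $Q$ is subadditive,

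$$H(t)\ge Q(t)\ge\tfrac12Q(1)\min(t,1),\qquad t>0. \tag{4}$$

The growth condition involves constants $\gamma>0$ and $D\ge1$.

**(H1)** For some $t_0\in(0,1)$, we have $H^2(u)\le D(u/v)^\gamma H^2(v)$ whenever $0<u\le v\le t_0$.

Under (H1), $H(t)\to0$ as $t\to0$. Hence $H$ is continuous and $P$ has no atoms. Define

$$w_n=\min\{w>0:\ n\,w\,H^2(w^p)\ge1\}. \tag{5}$$

**THEOREM 2.5 (Exact rate).** *Let $\alpha>0$ and $L\ge6K$, and let $P$ satisfy (H1). Then the minimax rate is $w_n^{1+p-\alpha}$. That is, it is $w_n$ on $\mathcal F$ and $w_n^{1+s-\alpha}$ on $\mathcal K$.*

The Fisher information $\mathcal I(P)$ is $\int\phi'^2/\phi$ if $P$ has an absolutely continuous density $\phi$, and is infinite otherwise. The next statement puts no restriction on $P$.

**COROLLARY 2.6.** *Let $\alpha>0$ and $L\ge6K$. On either class, $v_n$ is the minimax rate if and only if $\mathcal I(P)<\infty$. If $\mathcal I(P)=\infty$, then for every $c>0$,*

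$$\inf_{\hat\theta_n}\sup_f\mathbb P_f(|\hat\theta_n-\theta|\ge cv_n)\to0 .$$

For a finite partition $\Pi$ of the line, let $\mu|_\Pi$ be the vector of cell probabilities. Let $d_k(\mu,\nu)$ be the supremum of $d_H(\mu|_\Pi,\nu|_\Pi)$ over partitions into at most $k$ intervals. For $k=\infty$ we take the supremum over all finite Borel partitions, so that $d_\infty=d_H$. Each $d_k$ is translation invariant, satisfies the triangle inequality and is at most $d_H$.

**(H2)** For some $t_0\in(0,1)$, we have $H^2(t)\le D\,d_k^2(P,P_t)$ whenever $0<t\le t_0$ and $k\ge\log^2(1/t)$.

**THEOREM 2.7 (Unknown error law).** *Let $\alpha>0$ and fix $\gamma,D$. There is one estimator which attains the rate $w_n$ on $\mathcal F$ for every $P$ satisfying (H1) and (H2) with these constants. For $\gamma=1$ and $D=16$, this includes every law with a log-concave density and every law with finite Fisher information.*

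**REMARK 2.8.** A bound on $\mathbb E|\xi_1|^R$, for any $R>0$, bounds $Q(1)$ from below and is met by some Gaussian law. For $\alpha>0$ and $L\ge 6K$, the minimax rate over all such errors is therefore $v_n$, however small $s-\alpha$ may be. This answers both of Raimondo's questions. In his range $s\le N+1$, the proof of Theorem 2.4 does not use the bound $|f|\le L$.

**REMARK 2.9.** We do not determine the exact rate when (H1) fails, although Theorem 2.4 and Corollary 2.6 still apply. We prove Theorem 2.7 for $\mathcal F$ only.

## 3. Testing local regularity

In this section we show that it suffices to approximate $f$ locally, up to an additive constant. This is why the errors need not be centered.

A *window* of length $\ell$ is a union $W=J_-\cup J_+$ of two disjoint closed subintervals of $[0,1]$, each of length $\ell$. Let $\mathcal V$ be the space of functions $q$ on $W$ which agree on $J_\pm$ with polynomials $q_\pm$ of degree at most $m$. We write

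$$\|q\|=\sup_W|q|,\qquad \operatorname{osc}(q)=\sup_Wq-\inf_Wq,\qquad q_i=q(i/n).$$

Cut each of $J_\pm$ into $B$ closed *cells* of equal length. By Markov's inequality for polynomials,

$$\sup_Iq-\inf_Iq\le m^2\operatorname{osc}(q)/B\qquad\text{for every cell }I\text{ and every }q\in\mathcal V. \tag{6}$$

Unless stated otherwise, $B=4m^2+1$. If $n\ell\ge B$, each cell contains at least $n\ell/(2B)$ design points, and $W$ contains at most $4n\ell$.

For the class $\mathcal F$ we have $m=N$, so that

$$\Delta(q)=q_+^{(N)}-q_-^{(N)}$$

is a number. It plays the role of $f^{(N)}(x+h)-f^{(N)}(x-h)$. Given $0<\epsilon\le1/4$, define a window $W(x,h)$ and a tolerance $b(h)$ by

$$J_\pm=[x\pm h-\epsilon h,\ x\pm h+\epsilon h],\qquad b(h)=2L(2\epsilon)^sh^\alpha. \tag{7}$$

Fix $A\ge3$ such that $2L(A-2)^{-\delta}\le K/4$. At scale $h$, call $x$ *near* if $|x-\theta|\le\epsilon h$, and *far* if $|x-\theta|\ge Ah$.

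**PROPOSITION 3.1.** *For every $M>0$ there is an $\epsilon\in(0,1/4]$, with $2L(2\epsilon)^s\le1$, for which the following holds. Let $f\in\mathcal F$, $h\le\bar h$ and $[x-2h,x+2h]\subset[0,1]$, and let $x$ be near or far. Then on $W(x,h)$ there is a $q^*\in\mathcal V$ with $\|f-q^*\|\le b(h)$ such that every $q\in\mathcal V$ with $\operatorname{osc}(q-q^*)\le Mb(h)$ satisfies*

(i) $|\Delta(q)|>Kh^{\alpha-N}/2$ *if $x$ is near;*

(ii) $|\Delta(q)|<Kh^{\alpha-N}/2$ *if $x$ is far.*

## 4. Effect of the error law

### 4.1. Upper bounds and estimators

Fix a window and a tolerance $0<b\le1$. Express $q_\pm$ in the variables that map $J_\pm$ affinely onto $[0,1]$. Let $\mathcal N_b\subset\mathcal V$ consist of the functions whose coefficients are integer multiples of $b/(m+1)$. Every element of $\mathcal V$ is within distance $b$ of $\mathcal N_b$. For $z\ge1$, a ball of radius $zb$ contains at most $C_mz^{2m+2}$ points of $\mathcal N_b$.

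We shall construct fits $\hat q\in\mathcal V$ with the following property, for a suitable function $\Lambda$. If $n\ell\ge B$, $q^*\in\mathcal V$ and $\|f-q^*\|\le b$, then

$$\mathbb P_f\{\operatorname{osc}(\hat q-q^*)>Mzb\}\le Cz^{2m+2}\exp\{-c\,n\ell\,\Lambda(b)\,z^{\gamma/2}\},\qquad 1\le z\le1/b. \tag{8}$$

Ties are broken by a fixed rule, and we put $\hat q=0$ if some cell contains no design point.

*A fit for all laws.* Let $\hat P_{I,q}$ be the empirical law of the residuals $Y_i-q_i$, $i/n\in I$, and let $\hat F_{I,q}$ be its distribution function. Choose $\hat q\in\mathcal N_b$ to minimize

$$S(q)=\max_{I,I'}\ \sup_y\ \{\hat F_{I,q}(y)-\hat F_{I',q}(y+4b)\}.$$

The minimum exists because $S$ takes finitely many values.

**PROPOSITION 4.1.** *For every $P$, this fit satisfies (8) with $\Lambda(t)=t^2$, $\gamma=2$ and $M=20$. The constants $c,C$ depend only on $m$ and on a lower bound for $Q(1)$.*

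*A fit by pairwise tests.* Let a reference law $G$ and $k\le\infty$ be given, and write $G_u$ for the translate of $G$ by $u$. For each unordered pair $\{u,v\}$ choose a partition $\Pi$, among those defining $d_k$, with

$$d_H(G_u|_\Pi,G_v|_\Pi)\ge d_k(G_u,G_v)/2 .$$

With the convention $0/0=0$, put

$$\psi_{u,v}(y)=\frac{\sqrt{G_v(E)}-\sqrt{G_u(E)}}{\sqrt{G_v(E)}+\sqrt{G_u(E)}},\qquad y\in E\in\Pi .$$

The candidates are the $q\in\mathcal N_b$ with $\|q\|\le V:=3L+4$. For candidates $q,q'$ define

$$T(q,q')=\sum_{i/n\in W}\psi_{q_i,q_i'}(Y_i),\qquad R(q)=\max\{\|q-q'\|:T(q,q')\ge0\}.$$

Choose $\hat q$ to minimize $R$.

**PROPOSITION 4.2.** *Assume (H1). Let $k=\infty$, or else assume (H2) and let $k\ge\log^2(1/b)$. Suppose that $|f|\le L$ and that $G$ is nonrandom, with*

$$d_k(G,P_\mu)\le H(b)\quad\text{for some }|\mu|\le2L+2. \tag{9}$$

*There is a $b_0>0$, depending on $P$, $L$, $\gamma$ and $D$, such that for $b\le b_0$ this fit satisfies (8) with $\Lambda=H^2$. The constants $M,c,C$ depend only on $m,\gamma,D$.*

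*Learning the reference law.* If $P$ is known we take $G=P$. Otherwise we use the gap between $s$ and $\alpha$. Away from $\theta$, a polynomial approximates $f$ to within $o(h^\alpha)$ on intervals much longer than $h$, and these supply a large sample of residuals. Put

$$h_j=2^{-j},\qquad j_0=\lceil\sqrt{\log n}\,\rceil,\qquad j_1=\lceil\log_2n\rceil,\qquad k_n=\lceil\log^3n\rceil .$$

At scale $h$, let

$$\ell'=h^{(s+\alpha)/(2s)},\qquad W'=[\ell',2\ell']\cup[3\ell',4\ell'],\qquad b'=L(a/2)^{-\delta}\ell'^{\,s}.$$

Cut each half of $W'$ into $B'=\lceil\log n\rceil$ cells. Among the $q\in\mathcal N_{b'}$ on $W'$ with $\|q\|\le L+2$, let $\tilde q$ minimize

$$S'(q)=\max_{I,I'}d_{k_n}(\hat P_{I,q},\hat P_{I',q}).$$

Define $\hat G_h=\hat P_{I,\tilde q}$, where $I$ is the first cell.

**PROPOSITION 4.3.** *Let $\alpha>0$ and assume (H1) and (H2). For large $n$, all $f\in\mathcal F$ and all $w_n\le h\le h_{j_0}$, the law $G=\hat G_h$ satisfies (9), with $k=k_n$ and $b=b(h)$, with probability at least $1-1/n$.*

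Given one of these fits, choose $\epsilon$ by Proposition 3.1 for the corresponding $M$. The estimator is built in two steps.

**STEP 1 (Search across scales).** For $x\in[a,1-a]$ put $[x]_j=\epsilon h_j\lfloor x/(\epsilon h_j)\rfloor$. We say that $x$ *passes level* $j$ if the fit on $W([x]_j,h_j)$, with tolerance $b(h_j)$, satisfies

$$|\Delta(\hat q)|\ge Kh_j^{\alpha-N}/2 .$$

Let $\hat\theta_n$ be the smallest point that passes the longest initial run of the levels $j_0,j_0+1,\dots,j_1$. On $\mathcal F$, the final estimator is $\theta_n^*=\hat\theta_n$.

**STEP 2 (Refinement for kinks).** By the interpolation inequalities for derivatives, the one-sided derivatives of order at most $m$ are uniformly bounded on $\mathcal K$. Hence $\mathcal K$ lies in a class $\mathcal F$ with exponents $N$ and $\min(s,N+1)$ and suitable constants. Compute $\hat\theta_n$ for that class.

Let $w$ be the smallest solution of $nw\Lambda(w^s)=1$, and put $\hat x=w\lfloor\hat\theta_n/w\rfloor$. Compute the fit of degree $m$, with tolerance $L(6w)^s$, on

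$$[\hat x-4w,\hat x-3w]\cup[\hat x+3w,\hat x+4w].$$

Let $\theta_n^*$ minimize $|(\hat q_+-\hat q_-)^{(N-1)}|$ over $[\hat x-2w,\hat x+2w]$. As in Goldenshluger, Tsybakov and Zeevi (2006), the kink is located as a zero.

**THEOREM 4.4.** *Consider any of the following cases.*

(a) *The class is $\mathcal F$ or $\mathcal K$, $P$ is arbitrary, the fit is that of Proposition 4.1, and $r_n=v_n$.*

(b) *The class is $\mathcal F$ or $\mathcal K$, $\alpha>0$, (H1) holds, the fit uses $G=P$ and $k=\infty$, and $r_n=w_n^{1+p-\alpha}$.*

(c) *The class is $\mathcal F$, $\alpha>0$, (H1) and (H2) hold, the fit at scale $h$ uses $G=\hat G_h$ and $k=k_n$, and $r_n=w_n$.*

*Then*

$$\limsup_{n\to\infty}\sup_f\mathbb P_f(|\theta_n^*-\theta|\ge zr_n)\le\Psi(z),$$

*where $\Psi(z)\to0$ as $z\to\infty$. On $\mathcal F$ one can take $\Psi(z)=Ce^{-cz}$. In case (a), the bound holds uniformly over laws with a given lower bound on $Q(1)$. In cases (b) and (c), $\Psi$ depends only on the class and on $\gamma,D$.*

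Case (a) is Theorem 2.4.

### 4.2. Lower bound

We compare two functions. Two translates of one cusp will not do, because they differ far from the change point. We therefore move the change point and then return to the original function within a distance of order $w_n$.

Let $\Phi(y)$ be the multiple of $y_+^\alpha$ for which $\Phi^{(N)}(y)=2Ky^{\alpha-N}$ when $y>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<\tau\le1$ put

$$U(y)=\chi(y)\{\Phi(y)-\Phi(y+\tau)\}.$$

With $y=(x-1/2)/w_n$, define

$$f_0(x)=w_n^\alpha\,\Phi(y),\qquad f_1(x)=w_n^\alpha\{\Phi(y+\tau)+U(y)\}.$$

The change points are $1/2$ and $1/2-\tau w_n$.

**THEOREM 4.5.** *Let $\alpha>0$ and $L\ge6K$, and assume (H1). Take $\tau=\tau_0w_n^{p-\alpha}$, where $\tau_0>0$ is a sufficiently small constant. Then $f_0$ and $f_1$ belong to the class for large $n$, and*

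$$\liminf_{n\to\infty}\inf_{\hat\theta_n}\max_{f\in\{f_0,f_1\}}\mathbb P_f\big(|\hat\theta_n-\theta|\ge\tfrac12\tau_0w_n^{1+p-\alpha}\big)>0 .$$

Theorems 4.4(b) and 4.5 give Theorem 2.5.

## 5. Examples

The following proposition and Theorem 4.4(c) give Theorem 2.7.

**PROPOSITION 5.1.** *Conditions (H1) and (H2) hold with $\gamma=1$ and $D=16$ if $\mathcal I(P)<\infty$, and also if $P$ has a log-concave density.*

Gamma laws give a range of rates. For shape $\kappa\le2$, the interval $(0,2t)$ contributes a term of order $t^\kappa$ to $H^2(t)$. The rest of the line contributes $O(t^2\int_t^1y^{\kappa-3}dy)$, and this order is exact when $\kappa=2$. For $\kappa<2$, the partition with a single cut at $t$ gives $d_2^2(P,P_t)\ge ct^\kappa$. So (H1) and (H2) hold with suitable constants even for $\kappa<1$, where the density is unbounded.

Theorem 2.5 yields the following minimax rates for $\alpha>0$ and $L\ge 6K$.

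| Error law | Order of $H^2(t)$ | Cusps $\mathcal F$ | Kinks $\mathcal K$ |
|---|---|---|---|
| Gaussian, Student, Cauchy | $t^2$ | $n^{-1/(1+2\alpha)}$ | $n^{-(1+s-\alpha)/(1+2s)}$ |
| Gamma, shape $2$ | $t^2\log(1/t)$ | $(n\log n)^{-1/(1+2\alpha)}$ | $(n\log n)^{-(1+s-\alpha)/(1+2s)}$ |
| Gamma, shape $\kappa<2$ | $t^\kappa$ | $n^{-1/(1+\kappa\alpha)}$ | $n^{-(1+s-\alpha)/(1+\kappa s)}$ |
| Uniform | $t$ | $n^{-1/(1+\alpha)}$ | $n^{-(1+s-\alpha)/(1+s)}$ |

## APPENDIX

The constants $c,C$ may change from line to line. They depend only on the class and on $\gamma,D$; in case (a) of Theorem 4.4 they depend on the class and on a lower bound for $Q(1)$. How large $n$ must be never depends on $f$. Outside case (a), it may depend on $P$.

Subadditivity and (H1) give, for $\lambda>0$,

$$H(u)\le\lceil\lambda\rceil\sqrt D\,H(v),\qquad |u|\le\lambda v,\quad 0<v\le t_0. \tag{10}$$

For $\Lambda(t)=t^2$ or $\Lambda=H^2$, let $w_n=w_n(p)$ be the smallest solution of $nw\Lambda(w^p)=1$. This is $n^{-1/(1+2p)}$ in the first case and agrees with (5) in the second. By (4) and $H^2\le2$,

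$$1/(2n)\le w_n=O(n^{-1/(1+2p)}).$$

For fixed $\lambda>0$ and large $n$,

$$nh\,\Lambda(\lambda h^p)\ge c_\lambda\,h/w_n,\qquad w_n\le h\le h_{j_0}. \tag{11}$$

This is immediate for $\Lambda(t)=t^2$ and follows from (10) for $\Lambda=H^2$.

**PROOF OF PROPOSITION 3.1.** If $x$ is near, then $\theta\pm h\in J_\pm$, and we let $q_\pm^*$ be the Taylor polynomials of degree $N$ at $\theta\pm h$. By (2), $|\Delta(q^*)|\ge Kh^{\alpha-N}$.

If $x$ is far, we take the Taylor polynomials at $x\pm h$. By (3),

$$|\Delta(q^*)|\le L(2h)^{s-N}\{(A-2)h\}^{-\delta}\le Kh^{\alpha-N}/4 .$$

In both cases $J_\pm$ are at distance at least $h/2$ from $\theta$. Since $\delta\le1$, Taylor's formula and (3) give

$$\|f-q^*\|\le L(2\epsilon h)^s(h/2)^{-\delta}\le b(h).$$

The linear functional $\Delta$ vanishes on constants. By scaling and equivalence of norms, $|\Delta(q)|\le C_N(2\epsilon h)^{-N}\operatorname{osc}(q)$ for $q\in\mathcal V$. Hence $\operatorname{osc}(q-q^*)\le Mb(h)$ implies

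$$|\Delta(q)-\Delta(q^*)|\le2C_NML(2\epsilon)^{s-N}h^{\alpha-N}.$$

For small $\epsilon$ this is less than $Kh^{\alpha-N}/4$. $\square$

**PROOF OF PROPOSITION 4.1.** Let $F$ be the distribution function of $P$. The expectation $F_{I,q}(y)$ of $\hat F_{I,q}(y)$ is the average of $F(y+q_i-f(i/n))$ over $i/n\in I$. Put

$$Z=\max_I\sup_{q,y}|\hat F_{I,q}(y)-F_{I,q}(y)|.$$

Subgraphs of polynomials of degree at most $m$ have Vapnik–Chervonenkis dimension at most $m+2$. For a cell with $n_I$ design points, symmetrization and chaining bound the expected supremum by $C_m/\sqrt{n_I}$. By the bounded differences inequality, the supremum exceeds its mean by $t$ with probability at most $e^{-2n_It^2}$. Both arguments require only independence; see Devroye and Lugosi (2001, Chapters 2–4). Consequently

$$\mathbb P_f(Z\ge t)\le Ce^{-cn\ell t^2}. \tag{12}$$

Choose $q^\circ\in\mathcal N_b$ with $\|q^\circ-q^*\|\le b$, so that $\|f-q^\circ\|\le2b$. For all cells $I,I'$,

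$$F_{I,q^\circ}(y)\le F(y+2b)\le F_{I',q^\circ}(y+4b).$$

Thus $S(\hat q)\le S(q^\circ)\le2Z$.

Suppose that $\operatorname{osc}(\hat q-q^*)>20zb$. Then $\Omega:=\operatorname{osc}(\hat q-q^\circ)>18zb$. Apply (6) to cells $I$ and $I'$ containing a maximizer and a minimizer of $\hat q-q^\circ$. For some $u$, this function is at least $u+\Omega/2$ on $I$ and at most $u$ on $I'$. Therefore

$$S(\hat q)\ge\sup_y\{F(y+u+\Omega/2-2b)-F(y+u+6b)\}-2Z\ge Q(zb)-2Z .$$

By (4), $Z\ge Q(1)zb/8$. Now (12) gives (8). $\square$

The next lemma is a version of the testing inequalities of Baraud and Birgé (2018). We include its short proof.

**LEMMA A.1.** *Let $\pi,\pi_0,\pi_1$ be probability vectors on a finite set, and let $\psi=(\sqrt{\pi_1}-\sqrt{\pi_0})/(\sqrt{\pi_1}+\sqrt{\pi_0})$. Then*

$$\sum\pi\,e^{\psi/32}\le\exp\{d_H^2(\pi,\pi_0)-d_H^2(\pi_0,\pi_1)/512\}.$$

**PROOF.** Put $\rho=d_H(\pi_0,\pi_1)$, $\eta=d_H(\pi,\pi_0)$ and $g=(\sqrt{\pi_0}+\sqrt{\pi_1})/2$. Then

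$$|\psi|\le1,\qquad \sqrt{\pi_0}=g(1-\psi),\qquad \sum g^2\psi=0,\qquad \sum g^2\psi^2=\rho^2/4 .$$

It follows that

$$\sum\pi_0\psi=\sum g^2(\psi^3-2\psi^2)\le-\rho^2/4,\qquad \sum\pi_0\psi^2\le\rho^2 .$$

Write $\sqrt\pi=\sqrt{\pi_0}+(\sqrt\pi-\sqrt{\pi_0})$. The Cauchy–Schwarz inequality gives

$$\sum\pi\psi\le-\rho^2/4+2\rho\eta+\eta^2\le-\rho^2/8+9\eta^2,\qquad \sum\pi\psi^2\le2\rho^2+2\eta^2 .$$

Since $e^t\le1+t+t^2$ for $|t|\le1$, we obtain $\sum\pi e^{\psi/32}\le1-\rho^2/512+\eta^2$. $\square$

**PROOF OF PROPOSITION 4.2.** We first establish a separation bound. Let $k=\infty$, or assume (H2) and let $k\ge\log^2(1/t)$. If $b_0$ is small enough, then

$$d_k^2(P,P_v)\ge D^{-2}(|v|/t)^{\gamma/2}H^2(t),\qquad 0<t\le b_0,\quad t\le|v|\le2V. \tag{13}$$

For $|v|\le t_0$ this follows from (H1), together with (H2) if $k$ is finite. For $|v|>t_0$, partitions into two half-lines give $d_k(P,P_v)\ge Q(t_0)>0$. The right side of (13) is at most $(2V/t)^{\gamma/2}H^2(t)$, which tends to zero with $t$ by (H1). This proves (13).

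Choose $q^\circ\in\mathcal N_b$ within distance $b$ of $q^*-\mu$. Then $\|f-\mu-q^\circ\|\le2b$ and $\|q^\circ\|\le V$. By (9) and (10),

$$d_k(P_{f(i/n)},G_{q_i^\circ})\le3\sqrt D\,H(b),\qquad i/n\in W .$$

Let $q$ be a candidate with $\|q-q^\circ\|=yb$, where $y\ge2$. By (6), there is a cell on which $|q-q^\circ|\ge yb/2$. At the design points of this cell, (9) and (13) give

$$d_k^2(G_{q_i^\circ},G_{q_i})\ge\tfrac12d_k^2(P,P_{q_i-q_i^\circ})-4H^2(b)\ge(cy^{\gamma/2}-4)H^2(b).$$

By Markov's inequality, independence, Lemma A.1 and the choice of the partitions,

$$
\begin{aligned}
\mathbb P_f\{T(q^\circ,q)\ge0\}
&\le\exp\sum_{i/n\in W}\Big\{d_k^2(P_{f(i/n)},G_{q_i^\circ})-\frac{d_k^2(G_{q_i^\circ},G_{q_i})}{2048}\Big\}\\
&\le\exp\{n\ell H^2(b)(C-cy^{\gamma/2})\}.
\end{aligned}
$$

There is an $M_1=M_1(m,\gamma,D)\ge2$ such that, for $y\ge M_1$, the last expression is at most $\exp\{-c'n\ell H^2(b)y^{\gamma/2}\}$.

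Put $\omega=c'n\ell H^2(b)z^{\gamma/2}$ and sum over the shells $2^jM_1z\le y<2^{j+1}M_1z$. If $\omega\ge1$, this gives

$$\mathbb P_f\{R(q^\circ)\ge M_1zb\}\le C\sum_{j\ge0}(2^jz)^{2m+2}e^{-2^{j\gamma/2}\omega}\le Cz^{2m+2}e^{-\omega}.$$

If $\omega<1$, the final bound holds trivially for $C\ge e$.

Finally, $T(q,q')=-T(q',q)$, so

$$\|\hat q-q^\circ\|\le\max\{R(\hat q),R(q^\circ)\}=R(q^\circ).$$

Hence $\operatorname{osc}(\hat q-q^*)\le2R(q^\circ)+2b$, and (8) holds with $M=2M_1+2$. $\square$

**PROOF OF PROPOSITION 4.3.** Write $k=k_n$ and $b=b(h)$. All estimates below are uniform in $f$ and in $h\in[w_n,h_{j_0}]$. We have $b\to0$, $b'/b=Ch^{\delta/2}\to0$ and $b'\ge n^{-C}$. Thus $k\ge\log^2(1/b')$ for large $n$, and there are at most $n^C$ candidates.

For large $n$, $W'\subset[0,a/2]$. By (3) and Taylor's formula, there is a candidate $q^\circ$ with $\|f-q^\circ\|\le2b'$ on $W'$.

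*Stochastic contribution.* Let $P_{I,q}$ be the expectation of $\hat P_{I,q}$. It is the average of the laws $P_{f(i/n)-q_i}$ over $i/n\in I$, and it has no atoms. For a sum $X$ of independent indicators,

$$\mathbb P(|\sqrt X-\sqrt{\mathbb EX}|\ge t)\le2e^{-t^2}.$$

This follows from Chernoff's bounds and the inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$.

Let $I$ contain $n_I$ design points. Cut the line into $n_I$ intervals of equal $P_{I,q}$-mass, and apply the last bound, with $t=\log n$, to every union of consecutive pieces. Any interval lies between two such unions, possibly empty, whose masses differ by at most $2/n_I$. Hence, with probability at least $1-n^Ce^{-\log^2n}\ge1-1/n$,

$$\big|\hat P_{I,q}(E)^{1/2}-P_{I,q}(E)^{1/2}\big|\le(\log n+2)/\sqrt{n_I}$$

for all cells $I$, candidates $q$ and intervals $E$. From now on we work on this event. On it,

$$d_k^2(\hat P_{I,q},P_{I,q})\le\zeta^2:=\frac{2B'k(\log n+2)^2}{n\ell'} .$$

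By (11), $nhH^2(b)\ge c$. The ratio $\ell'/h\ge2^{j_0\delta/(2s)}$ grows faster than every power of $\log n$. Therefore $\zeta=o(H(b))$.

*Deterministic contribution.* Convexity of $d_H^2$ and (H1) show that

$$\sup_I|f-q-u|\le t\le t_0\quad\Longrightarrow\quad d_k(\hat P_{I,q},P_u)\le\zeta+\sqrt D\,H(t). \tag{14}$$

In particular, by (H1) again,

$$S'(\tilde q)\le S'(q^\circ)\le2\zeta+2\sqrt D\,H(2b')=o(H(b)). \tag{15}$$

Fix $\lambda\in(0,1/2)$ with $D(2\lambda)^{\gamma/2}\le1/2$. Put $\Omega=\operatorname{osc}(q^\circ-\tilde q)$, so that $\Omega\le4L+8\le2V$. Suppose that $\Omega\ge\lambda b$, and let

$$t=m^2\Omega/B'+2b' .$$

Then $t\ge b'$, $t\to0$ and $t/\Omega\to0$. Let $u$ be the minimum of $q^\circ-\tilde q$. By (6), $f-\tilde q$ is within $t$ of $u$ on one cell and within $t$ of $u+\Omega$ on another. So (14) gives

$$S'(\tilde q)\ge d_k(P,P_\Omega)-2\sqrt D\,H(t)-2\zeta .$$

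By (13), $H(t)=o(d_k(P,P_\Omega))$. By (13) and (10), $d_k(P,P_\Omega)\ge H(\lambda b)/D\ge cH(b)$. For large $n$ this contradicts (15).

Thus $\Omega<\lambda b$, and $\operatorname{osc}(f-\tilde q)\le\lambda b+4b'\le2\lambda b$. Let $\mu$ be any value of $f-\tilde q$ on $W'$. Then $|\mu|\le2L+2$, and (14) and (H1) give

$$d_k(\hat G_h,P_\mu)\le\zeta+D(2\lambda)^{\gamma/2}H(b)\le H(b).\qquad\square$$

**PROOF OF THEOREM 4.4.**

STEP 1 (Search across scales). Let $f\in\mathcal F$ and consider a level $j\ge j_0$ with $h_j\ge w_n$ and $2\epsilon nh_j\ge B$. The test at a grid point *errs* if the point is near and fails, or is far and passes. By Proposition 3.1, (8) with $z=1$, and (11), the test at a fixed grid point errs with probability at most

$$C\exp(-ch_j/w_n). \tag{16}$$

In cases (b) and (c), Proposition 4.2 applies because $b(h_{j_0})\to0$. In case (c), the windows $W'$ lie in $[0,a/2]$ and the test windows lie in $(a/2,1]$, for large $n$. We condition on the observations in $[0,a/2]$. By Proposition 4.3, outside an event of probability $O(n^{-1}\log n)$, (9) holds at all the levels considered. Then (16) holds conditionally.

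Let $\mathcal B_j$ be the event that the test at level $j$ errs at some grid point within distance $(2A+3)h_j$ of $\theta$. For $j=j_0$, let it be the event that the test errs at any grid point. The number of points involved is at most $C$ for $j>j_0$, and at most $C2^{j_0}$ for $j=j_0$.

Suppose that none of $\mathcal B_{j_0},\dots,\mathcal B_J$ occurs. Then $\theta$ passes the levels $j_0,\dots,J$, and so does $\hat\theta_n$. We claim that

$$|\hat\theta_n-\theta|<(A+1)h_j,\qquad j_0\le j\le J .$$

At level $j_0$ the point $[\hat\theta_n]_{j_0}$ cannot be far, which gives the claim. If the claim holds at level $j-1$, then $[\hat\theta_n]_j$ is within $(2A+3)h_j$ of $\theta$. It passes, so it is not far, and the claim holds at level $j$.

Given $z$, choose $J$ such that $zw_n/2<(A+1)h_J\le zw_n$. Recall that $w_n\ge1/(2n)$. If $z$ exceeds a constant and $n$ is large, then $j_0\le J\le j_1$, $h_J\ge w_n$ and $2\epsilon nh_J\ge B$. By (16),

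$$
\begin{aligned}
\mathbb P_f(|\hat\theta_n-\theta|\ge zw_n)
&\le C2^{j_0}e^{-ch_{j_0}/w_n}+C\sum_{j=j_0}^Je^{-ch_j/w_n}+o(1)\\
&\le Ce^{-cz}+o(1).
\end{aligned}
$$

This proves the theorem on $\mathcal F$.

STEP 2 (Refinement for kinks). Let $f\in\mathcal K$ and $w=w_n(s)$. Fix $\lambda\in(0,1)$. For large $n$ we have $(\lambda w)^N\ge w^s$. The inequality in (H1), which also holds for $\Lambda(t)=t^2$, gives

$$n\lambda w\,\Lambda((\lambda w)^N)\ge\lambda D^{-1}(\lambda^Nw^{N-s})^\gamma\to\infty .$$

Hence $w_n(N)=o(w)$. By Step 1, $|\hat x-\theta|\le2w$ with probability tending to one, uniformly in $f$.

There are at most five points $x\in w\mathbb Z$ with $|x-\theta|\le2w$. For each, the two halves of the corresponding window lie on opposite sides of $\theta$, within distance $6w$. Let $q_\pm^*$ be the one-sided Taylor polynomials of degree $m$ at $\theta$. On each of these windows, $\|f-q^*\|\le b:=L(6w)^s$.

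We have $nw\to\infty$, and $nw\Lambda(b)\ge c$ by (11). Apply (8) to each of these nonrandom windows. Outside an event of probability at most $Cz^{2m+2}\exp(-cz^{\gamma/2})+o(1)$, we have $|\hat x-\theta|\le 2w$ and the fit actually used satisfies

$$\operatorname{osc}(\hat q-q^*)\le Mzb .$$

Put $g=(q_+^*-q_-^*)^{(N-1)}$ and $\hat g=(\hat q_+-\hat q_-)^{(N-1)}$. The linear map $q\mapsto(q_+-q_-)^{(N-1)}$ vanishes on constants. By scaling and equivalence of norms,

$$\eta:=\sup_{|x-\hat x|\le2w}|\hat g(x)-g(x)|\le Cw^{1-N}\operatorname{osc}(\hat q-q^*)\le Czw^{1+s-N}.$$

Moreover $g(\theta)=0$, $|g'(\theta)|\ge K$, and the coefficients of $g$ are uniformly bounded when $m>N$. For $m=N$, $g$ is linear. So for large $n$,

$$|g(x)|\ge K|x-\theta|/2,\qquad |x-\theta|\le4w .$$

Since $|\hat g(\theta_n^*)|\le|\hat g(\theta)|\le\eta$, we have $|g(\theta_n^*)|\le2\eta$. Therefore $|\theta_n^*-\theta|\le Czw^{1+s-N}$. $\square$

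**PROOF OF THEOREM 4.5.** Write $w=w_n$. The function $U$ is smooth and vanishes for $y\le1$. By Leibniz's rule and the mean value theorem, there is a $C_1$, depending only on $\alpha$, $m$ and $\chi$, such that

$$|U^{(j)}(y)|\le C_1K\tau\,(y+\tau)^{\alpha-j-1},\qquad y\ge1,\quad 0\le j\le m+1. \tag{17}$$

Take $\tau_0\le\min(1,1/C_1)$. We check that $f_1$ belongs to the class; the same argument with $\tau=0$ covers $f_0$.

The function $f_1$ vanishes to the left of its change point. At distance $t>0$ to the right, (17) gives

$$|f_1|\le3Kt^\alpha\le L,\qquad Kt^{\alpha-N}\le f_1^{(N)}\le3Kt^{\alpha-N},\qquad |f_1^{(N+1)}|\le3Kt^{\alpha-N-1}.$$

For $\mathcal F$, condition (2) follows at once. To check (3), take two points at distances $t$ and $t+v$ to the right of the change point. The increment of $f_1^{(N)}$ is at most $3Kvt^{\alpha-N-1}$ if $v\le t$, and at most $3K(2v)^{\alpha-N}$ if $v>t$. In both cases it is at most $6Kv^{s-N}t^{-\delta}$, as required.

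For $\mathcal K$, the function $f_1$ is of class $C^{N-1}$, and $f_1^{(N)}$ has a jump of size $2K$. To the right of the change point, $f_1^{(m)}$ is a constant plus $w^{N-m}U^{(m)}(y)$. By (17), both $|U^{(m)}|$ and $|U^{(m+1)}|$ are at most $Kw^{s-N}$. The increment of $f_1^{(m)}$ over a distance $v$ is therefore at most

$$2Kw^{s-m}\min(1,v/w)\le2Kv^{s-m}.$$

So $f_1\in\mathcal K$.

Next,

$$f_1(x)-f_0(x)=w^\alpha(1-\chi(y))\{\Phi(y+\tau)-\Phi(y)\}.$$

This vanishes outside an interval of length $3w$ and is bounded by $Cw^p$. For $\mathcal K$ the latter bound uses the fact that $\Phi$ is locally Lipschitz. Put $H_i=H(f_1(i/n)-f_0(i/n))$. By (10), $\max_iH_i\to0$ and

$$\sum_iH_i^2\le C(3nw+1)H^2(w^p)\le C .$$

The Hellinger affinity of the two sample laws is $\prod_i(1-H_i^2/2)\ge e^{-C}$ for large $n$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. The change points differ by $\tau_0w^{1+p-\alpha}$, and the theorem follows. $\square$

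**PROOF OF PROPOSITION 5.1.** Let $\phi$ be the density of $P$.

*Finite Fisher information.* The location family is differentiable in quadratic mean, so

$$H^2(t)\sim\mathcal I(P)\,t^2/4,\qquad t\to0. \tag{18}$$

This gives (H1). Let $g=-\phi'/\phi\in L^2(P)$. For an interval $E$, the derivative of $P_t(E)$ at $t=0$ is $\int_Eg\,dP$. Hence, for a fixed partition $\Pi$ into intervals,

$$\liminf_{t\to0}t^{-2}d_H^2(P|_\Pi,P_t|_\Pi)\ge\frac14\sum_{E\in\Pi,\ P(E)>0}\frac{(\int_Eg\,dP)^2}{P(E)} .$$

The sum is the squared norm of the projection of $g$ on the functions that are constant on the cells of $\Pi$. Step functions are dense in $L^2(P)$, so the sum exceeds $\mathcal I(P)/2$ for some $\Pi$. This gives (H2).

*Log-concave density.* The affinity

$$\rho(t)=\int\sqrt{\phi(y)\phi(y-t)}\,dy=1-H^2(t)/2$$

is continuous, and it is log-concave by Prékopa's theorem on marginals. Since $\rho(0)=1$, for $0<u\le v$ with $\rho(v)\ge1/2$ we have

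$$H^2(u)\le-2\log\rho(u)\le-2(u/v)\log\rho(v)\le2(u/v)H^2(v).$$

This gives (H1).

For (H2) we quantize the likelihood ratio, as in Pensia, Jog and Loh (2022). Let

$$\mathcal T(\mu,\nu)=\int\frac{(d\mu-d\nu)^2}{d\mu+d\nu},$$

so that $\mathcal T/2\le d_H^2\le\mathcal T$. By log-concavity,

$$g(y)=\frac{\phi(y-t)-\phi(y)}{\phi(y-t)+\phi(y)}$$

is nondecreasing where it is defined. Extend it to a nondecreasing function from $\mathbb R$ to $[-1,1]$. Put $J=\lceil2\log_2(1/t)\rceil$. The sets

$$\{|g|\le2^{-J}\},\qquad \{2^{-j-1}<\pm g\le2^{-j}\},\quad 0\le j<J,$$

form a partition $\Pi$ into at most $2J+1$ intervals, and $2J+1\le\log^2(1/t)$ for small $t$.

The first cell contributes at most $2t^4$ to $\mathcal T(P,P_t)=\int g^2\,d(P+P_t)$. On each other cell, $g$ has constant sign and varies by a factor of at most two. Such a cell therefore keeps at least a quarter of its contribution after quantization. By (4), for small $t$,

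$$d_H^2(P|_\Pi,P_t|_\Pi)\ge\tfrac18\{H^2(t)-2t^4\}\ge H^2(t)/16 .\qquad\square$$

**PROOF OF COROLLARY 2.6.** If $\mathcal I(P)<\infty$, apply Theorem 2.5, Proposition 5.1 and (18).

Suppose that $\mathcal I(P)=\infty$. We smooth the error law, a device also used by Stone (1975). Add independent $N(0,\sigma^2)$ variables to the observations. The new error law has Fisher information $\mathcal I_\sigma\le\sigma^{-2}$.

By Huber (1981, Section 4.4), the Fisher information of any law $\mu$ equals the supremum of $(\int g'\,d\mu)^2/\int g^2\,d\mu$ over compactly supported $C^1$ functions $g$ with positive denominator. It is therefore lower semicontinuous under weak convergence, and $\mathcal I_\sigma\to\infty$ as $\sigma\to0$.

For each fixed $\sigma$, Theorem 4.4(b) applies to the new observations with $\gamma=1$ and $D=16$. The function $\Psi$ is thus the same for all $\sigma$. By (18), the corresponding rate is asymptotic to $v_n/\kappa_\sigma$, where

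$$\kappa_\sigma=(\mathcal I_\sigma/4)^{(1+p-\alpha)/(1+2p)} .$$

The estimator so obtained is randomized. Replace it by its conditional median given $Y_1,\dots,Y_n$. If this median is at distance at least $r$ from $\theta$, then so is the randomized estimator, with conditional probability at least $1/2$. The replacement therefore at most doubles the error probability, and

$$\limsup_{n\to\infty}\inf_{\hat\theta_n}\sup_f\mathbb P_f(|\hat\theta_n-\theta|\ge cv_n)\le2\Psi(c\kappa_\sigma/2).$$

Letting $\sigma\to0$ completes the proof. $\square$
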